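# A Short Proof of Consistency for Divergence Estimation via Block Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Kulkarni, and Verdú proved that their block-sorting estimator of the divergence between two finite-memory sources converges in probability. This paper gives a short, self-contained proof. Because the Burrows–Wheeler transform is invertible, Hoeffding's inequality applies to its output at the cost of a polynomial factor. This one estimate controls both the probability estimates within segments and the number of symbols that a segment can receive. The argument also yields almost-sure convergence and allows much shorter segments. The two sources may be arbitrarily dependent.**

***Index Terms*—Almost-sure convergence, Burrows–Wheeler transform, change of measure, divergence estimation, Markov sources.**

## I. Introduction

The divergence between two unknown sources can be estimated by sorting their outputs by context, with no knowledge of the memory length. The difficulty in analyzing such a procedure is that the sorting permutation depends on all of the data.

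Let $\boldsymbol x$ and $\boldsymbol z$ consist of the first $n$ symbols of sources $p$ and $q$ on a finite alphabet $\chi$. Each source is stationary, ergodic, and Markov of order at most $d$, where $d\ge1$ is unknown. Words are written with the most recent symbol first. Thus $p(u)=\Pr\{x_k\cdots x_1=u\}$ for $u\in\chi^k$, and $p(a|s)=p(as)/p(s)$ for $s\in\chi^d$ with $p(s)>0$. We assume that the divergence rate

$$D(q\|p)=\lim_{k\to\infty}\frac1k\sum_{u\in\chi^k}q(u)\log_2\frac{q(u)}{p(u)}$$

is finite. Then, for every word $u$,

$$q(u)>0\ \Longrightarrow\ p(u)>0, \tag{1}$$

and the chain rule gives

$$D(q\|p)=\sum_{s\in\chi^d}\ \sum_{a:\,q(as)>0}q(as)\log_2\frac{q(a|s)}{p(a|s)}. \tag{2}$$

This setting includes that of [4], where the sources are irreducible and aperiodic on a common set of states. There (1) holds because all states have positive probability and finite divergence forces $p$ to allow every transition that $q$ allows.

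Ziv and Merhav [8] gave a consistent estimator of $D(q\|p)$ for independent Markov sources, based on parsing one sequence into substrings of the other. Barnfield *et al.* [1] extended their theorem to a class of non-Markov sources.

Cai, Kulkarni, and Verdú [4] built an estimator on the Burrows–Wheeler transform (BWT) [2]. Their main result [4, Theorem 1] is convergence in probability for segments of length $n^{1/2+\eta}$, $0<\eta<1/2$, when the divergence is finite and all transition probabilities are below one. Their proof starts from a mean-square rate for the entropy estimator of [3], and converts it into a statement about individual segments by solving a constrained optimization problem. It then uses mixing and variance bounds on a growing context tree to limit the number of symbols of $\boldsymbol z$ in a segment. We know of no later proof. (The context tree weighting estimator of [4] has its own short analysis and is not treated here.)

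Effros *et al.* [5] showed that the BWT output of a finite-memory source is close to piecewise independent and identically distributed (i.i.d.). Their coding bounds use the fact that the end marker and the state boundaries can be described in $O(\log n)$ bits. More recently, Garivier [6, Sec. 7.2] combined the injectivity of the BWT with Markov type classes to study randomness extraction.

Our proof applies the counting idea of [5] to probabilities of events. It shows that all sufficiently long stretches of the BWT output within one state have nearly correct letter frequencies (Lemma 1). The bound on the number of symbols in a segment then follows by a deterministic induction (Lemma 2). From [4] we keep the distinction between good and bad segments, and the comparison of two geometric decay rates. The results of [3], the optimization, and the mixing and variance bounds are no longer needed.

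Section II recalls the estimator, and Section III proves its consistency.

## II. The Block-Sorting Estimator

### A. Sorting by Context

Let $\diamond$ be an end marker, ordered after every letter, and put $x_i=\diamond$ for $i\le0$. The *context* of $x_i$ is the string $x_{i-1}x_{i-2}\cdots$. Its *state* consists of the first $d$ symbols of its context, so there are at most $K=(|\chi|+1)^d$ states.

A state containing $\diamond$ displays the whole past of one of the first $d$ symbols. For such a state $s$, let $p(\cdot|s)$ be the conditional distribution of that symbol given that past. For states that cannot occur, let $p(\cdot|s)$ be any distribution on $\chi$. With these conventions,

$$\Pr\{\boldsymbol x\}=\prod_{i=1}^n p(x_i\,|\,\text{state of }x_i). \tag{3}$$

The *BWT of $\boldsymbol x$* is the list of $x_1,\dots,x_n$ in the lexicographic order of their contexts, which are distinct. The same definitions apply to $\boldsymbol z$ and $q$.

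The *joint BWT* lists all $2n$ symbols by context, with ties broken arbitrarily, and records which sequence each came from. It is the list obtained in [4] by block sorting the concatenation of the reversed sequences, with the end markers omitted. Deleting the symbols of one sequence leaves the BWT of the other. In each of these lists, the symbols whose contexts begin with a given word are consecutive.

### B. Segmentation and Estimation

Fix an integer segment length $w=w(n)$ and a constant $\Delta>0$. The *$\boldsymbol x$-segmentation* cuts the joint BWT into intervals, called segments, with $w$ symbols of $\boldsymbol x$ in each. To accommodate a remainder, the last segment may have any number of them up to $2w$. A cut may fall anywhere between two successive symbols of $\boldsymbol x$. The *$\boldsymbol z$-segmentation* is defined symmetrically.

Suppose that the $\boldsymbol x$-segment containing $z_i$ has $M$ symbols of $\boldsymbol x$, of which $M(a)$ equal $a$. Put

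$$\bar p_i=\frac{M(z_i)+\Delta}{M+|\chi|\Delta}. \tag{4}$$

Let $\hat q_i$ be the relative frequency of the letter $z_i$ among the symbols of $\boldsymbol z$ in the $\boldsymbol z$-segment containing $z_i$. The estimator of [4] is the cross-term estimate $-\frac1n\sum_i\log_2\bar p_i$ minus the entropy estimate $-\frac1n\sum_i\log_2\hat q_i$, that is,

$$\bar D_n=\frac1n\sum_{i=1}^n\log_2\frac{\hat q_i}{\bar p_i}. \tag{5}$$

Since $z_i$ is counted in its own segment, $1/n\le\hat q_i\le1$. Also $\Delta/(n+|\chi|\Delta)\le\bar p_i\le1$. Hence, for every $i$,

$$\left|\log_2(\hat q_i/\bar p_i)\right|=O(\log n). \tag{6}$$

Here and below, implied constants depend only on $p$, $q$, $d$, $|\chi|$, and $\Delta$.

## III. Convergence Analysis of the Estimator

Besides the Borel–Cantelli lemma, we use two standard results.

- *Hoeffding's inequality* [7]: the mean of $\ell$ i.i.d. Bernoulli variables differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2\ell\epsilon^2}$.
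- *The ergodic theorem*: in a stationary ergodic source, the relative frequency of each fixed word converges almost surely to its probability.

### A. Letter Frequencies in the Sorted Sequence

A *window* of $\boldsymbol x$ is an interval of at least $w$ entries of the BWT of $\boldsymbol x$, all with the same state. Put

$$\epsilon_n=\sqrt{\frac{(K+5)\ln(n+1)}{2w}}.$$

Call $\boldsymbol x$ *typical* if, in every window, the relative frequency of each letter $a$ is within $\epsilon_n$ of $p(a|s)$, where $s$ is the state of the window. Typicality of $\boldsymbol z$ is defined in the same way, using $q$.

*Lemma 1:* Each of $\boldsymbol x$ and $\boldsymbol z$ fails to be typical with probability at most $2|\chi|/(n+1)^2$.

*Proof:* It suffices to treat $\boldsymbol x$. Let $y=(y_1,\dots,y_n)$ be its BWT, and let $\sigma=(\sigma_1,\dots,\sigma_n)$ list the corresponding states. Reordering the factors in (3) gives

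$$\Pr\{\boldsymbol x\}=\prod_{j=1}^n p(y_j|\sigma_j)\triangleq P_\sigma(y). \tag{7}$$

The list $\sigma$ is sorted, so it is determined by the multiplicities of the states. It therefore takes at most $(n+1)^K$ values.

At most $n+1$ sequences $\boldsymbol x$ have the same $y$. This is the invertibility of the BWT [2], whose proof we recall. Insert $x_{n+1}=\diamond$ into $y$ according to its context, at one of $n+1$ possible places. Call the new list $y'$, and let $r_i$ be the position of $x_i$ in it. The context of $x_1$ is the largest, and the context of $x_{i+1}$ is $x_i$ followed by the context of $x_i$. Hence

$$r_1=n+1,\qquad r_{i+1}=\left|\{j:(y'_j,j)\le(y'_{r_i},r_i)\}\right|\quad(1\le i\le n),$$

where pairs are compared lexicographically. Thus $y'$ determines every $x_i=y'_{r_i}$.

Now fix $\sigma$. The windows are then fixed intervals of indices, at most $n^2$ in number. Let $A_\sigma$ be the set of all $y\in\chi^n$ that violate the frequency condition in some window. The function $P_\sigma$ is a product distribution on $\chi^n$, under which the entries of each window are i.i.d. Hoeffding's inequality and the union bound give

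$$P_\sigma(A_\sigma)\le 2|\chi|n^2e^{-2w\epsilon_n^2}\le2|\chi|(n+1)^{-K-3}.$$

Summing (7) over the sequences that are not typical, we obtain

$$\Pr\{\boldsymbol x\text{ is not typical}\}\le(n+1)\sum_\sigma P_\sigma(A_\sigma)\le\frac{2|\chi|}{(n+1)^2}.\qquad\square$$

### B. Consistency Under Uniform Segmentation

*Theorem 1:* Let $p$ and $q$ be stationary ergodic Markov sources of order at most $d$ on a finite alphabet, with any joint distribution. Suppose that $D(q\|p)<\infty$, and that $q(a|s)<1$ for all $a\in\chi$ and all $s\in\chi^d$ with $q(s)>0$. If

$$\frac{w(n)}{\log n}\to\infty\qquad\text{and}\qquad w(n)=O(n^{1-\delta})\ \text{ for some }\delta>0, \tag{8}$$

then $\bar D_n\to D(q\|p)$ almost surely, and hence in probability.

The choice $w(n)=n^{1/2+\eta}$ with $0<\eta<1/2$, rounded to an integer, satisfies (8). Theorem 1 therefore contains [4, Theorem 1].

*Proof:* Fix constants $0<\tau<\theta<1$ such that $\tau$ is smaller than every nonzero $p(s)$, $p(a|s)$, and $q(a|s)$, and $\theta$ is larger than every $q(a|s)$. Here $s$ ranges over the words in $\chi^d$ that have positive probability for the source concerned. Put $\gamma=\log\theta/\log\tau\in(0,1)$.

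Let $N_{\boldsymbol x}(u)$ be the number of symbols among $x_1,\dots,x_n$ whose contexts begin with $u$, and define $N_{\boldsymbol z}(u)$ likewise. By Lemma 1, the Borel–Cantelli lemma, and the ergodic theorem, almost surely the following hold for all large $n$:

a) $\boldsymbol x$ and $\boldsymbol z$ are typical;

b) $N_{\boldsymbol x}(s)\ge\tau n$ for every $s\in\chi^d$ with $p(s)>0$;

c) $q(z_n\cdots z_1)>0$.

These are conditions on the two sequences separately, so their joint distribution plays no role. Fix sequences that satisfy them, with $n$ large.

Call a segment *bad* if it is the last one, or if its symbols, from both sequences, do not all have the same state. The state changes at most $K-1$ times along the joint BWT, so each segmentation has at most $K$ bad segments. Let $B$ be the set of indices $i$ such that $i\le d$ or $z_i$ lies in a bad segment of either segmentation.

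A $\boldsymbol z$-segment contains at most $2w\le2n(w/n)^\gamma$ symbols of $\boldsymbol z$. By Lemma 2 below, an $\boldsymbol x$-segment contains $O(n(w/n)^\gamma)$ of them. Therefore

$$|B|/n=O\big((w/n)^\gamma\big). \tag{9}$$

Write $s_i$ for the state of $z_i$, and let $i\notin B$. The symbols of $\boldsymbol x$ used to compute $\bar p_i$ form a window with state $s_i$. So do the symbols of $\boldsymbol z$ used to compute $\hat q_i$. By a) and (4),

$$|\bar p_i-p(z_i|s_i)|\le\epsilon_n+\frac{|\chi|\Delta}{w},\qquad|\hat q_i-q(z_i|s_i)|\le\epsilon_n.$$

By c) and (1), both $p(z_i|s_i)$ and $q(z_i|s_i)$ exceed $\tau$ for every $i>d$. Since $\epsilon_n\to0$ and $1/w=O(\epsilon_n)$, it follows that, uniformly in $i\notin B$,

$$\log_2\frac{\hat q_i}{\bar p_i}=\log_2\frac{q(z_i|s_i)}{p(z_i|s_i)}+O(\epsilon_n).$$

Using (6) and (9) for the indices in $B$, we get

$$\bar D_n=\frac1n\sum_{i=d+1}^n\log_2\frac{q(z_i|s_i)}{p(z_i|s_i)}+O\left(\sqrt{\frac{\log n}{w}}+\left(\frac wn\right)^{\gamma}\log n\right). \tag{10}$$

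The error term tends to zero by (8). By the ergodic theorem for words of length $d+1$, the first term converges almost surely to the right side of (2). $\square$

*Lemma 2:* Under the hypotheses of Theorem 1, suppose that a)–c) hold and $n$ is large. Then every $\boldsymbol x$-segment contains $O(n(w/n)^\gamma)$ symbols of $\boldsymbol z$.

*Proof:* Let $m$ be the largest integer with $\tau^mn>2w$. Then $m=O(\log n)$, and $m\ge d$ for large $n$ by (8). We claim that if $u\in\chi^k$, $d\le k\le m$, and $q(u)>0$, then

$$N_{\boldsymbol x}(u)\ge\tau^kn,\qquad N_{\boldsymbol z}(u)\le\theta^{k-d}n. \tag{11}$$

For $k=d$, the first bound follows from (1) and b), and the second is trivial.

Suppose that (11) holds for some $k<m$. Let $q(au)>0$, where $a\in\chi$ and $u\in\chi^k$, and let $s$ consist of the first $d$ letters of $u$. Then $q(u)>0$ and $q(a|s)<\theta$, and (1) gives $p(a|s)>\tau$. As there are finitely many pairs $(a,s)$, we may take $n$ so large, independently of $k$ and $u$, that

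$$p(a|s)-\epsilon_n-1/w\ge\tau,\qquad q(a|s)+\epsilon_n\le\theta.$$

The symbols of $\boldsymbol x$ whose contexts begin with $u$ number more than $2w$, so they form a window with state $s$. Each of them that equals $a$, except possibly $x_n$, is followed in $\boldsymbol x$ by a symbol whose context begins with $au$. By a),

$$N_{\boldsymbol x}(au)\ge\big(p(a|s)-\epsilon_n\big)N_{\boldsymbol x}(u)-1\ge\tau N_{\boldsymbol x}(u).$$

Similarly, $N_{\boldsymbol z}(au)$ is at most the number of symbols of $\boldsymbol z$ that equal $a$ and have a context beginning with $u$. If $N_{\boldsymbol z}(u)\ge w$, then a) bounds this number by $\theta N_{\boldsymbol z}(u)$. Otherwise it is less than $w$, and $w<\tau^{k+1}n\le\theta^{k+1-d}n$. This proves (11).

For each $u\in\chi^m$ with $q(u)>0$, consider the interval of the joint BWT in which the contexts begin with $u$. These intervals are disjoint, and by c) they cover every $z_i$ with $i>m$. By (11), each has more than $2w$ symbols of $\boldsymbol x$, so none fits inside an $\boldsymbol x$-segment. An $\boldsymbol x$-segment therefore meets at most two of them. By (11) again, it contains at most

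$$2\theta^{m-d}n+m$$

symbols of $\boldsymbol z$. Finally, the maximality of $m$ gives $\theta^{m+1}=(\tau^{m+1})^\gamma\le(2w/n)^\gamma$, while $m=O(\log n)=O(w)$ and $w\le n(w/n)^\gamma$. $\square$
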